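# LOWER BOUNDS FOR FREE MATERIAL OPTIMIZATION ON SQUARE MESHES

Claude

*Autonomous unpublished manuscript*

*Abstract.* A finite element method for free material optimization returns a value and a material. Here the material is judged by exact plane elasticity, for a single load, bounded trace and possible unilateral contact. For arbitrary data, the energy lost by the best material that is constant on squares of side $h$ is asymptotically at least $h$ times an explicit integral of an optimal solution. The bound is exact if the optimal stress is unique and Lipschitz continuous. For a Baire generic square integrable load, the loss divided by $h$ tends to infinity, and every rank-one material reconstructed from a piecewise bilinear displacement has infinite compliance. Cutting the squares along both diagonals reduces the loss to $O(h^2)$ if an optimal stress is of class $C^3$ and nowhere zero. An explicit example is given.

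*Keywords*: free material optimization, finite elements, lower bounds, locking

*MSC 2020*: 65N30, 65N15, 74P05

## 0. Introduction

In free material optimization the whole elasticity tensor is the design variable. The problem goes back to Ringertz [10] and to Bendsøe et al. [1], who found that for one load the optimal tensor has rank one and is determined by its trace and by the strain. Mach [7] discretized the trace by constants and the displacement by bilinear functions on squares. Adapting the analysis of sheets in [9], he proved convergence of the optimal values and weak convergence of subsequences of the solutions.

For sheets, strong convergence of the thickness was proved by Petersson [8], with biquadratic displacements and a regular biaxial stress. Convergent schemes for uniformly positive definite tensors are treated in [6], and a theory without the pointwise bound on the trace is developed in [3]. We know of no earlier lower bound for the performance of the discrete materials themselves.

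This article shows how far the convergence of values in [7] can be extended to materials. There are two natural classes of materials on a square mesh.

The first class consists of the admissible tensors that are constant on each square. Let $D_h$ be the energy lost by the best of them when the elasticity problem is solved exactly. A lower bound for $D_h$ applies to every algorithm and every displacement element. Without any regularity assumption, $\liminf D_h/h$ is bounded below by an integral which measures how the traction turns across the mesh lines (Theorem 3.1). The integral is the exact limit if the optimal stress is unique and Lipschitz continuous (Theorem 4.1). For any fixed geometry, obstacle and amount of material, $\liminf D_h/h>0$ on an open dense set of $L^2$ loads, and $D_h/h\to\infty$ on a dense $G_\delta$ set (Theorem 5.1). For a nonvanishing $C^3$ stress, second order is obtained by adding both diagonals to the mesh (Theorem 4.2).

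The second class arises when a piecewise bilinear displacement is inserted into the reconstruction formula (3.2) of [7]. For a dense $G_\delta$ set of loads, no such material carries the load, on any of the meshes (Theorem 5.2).

Section 6 contains an example with an analytic solution. Its computed values converge with order $h^2$, while $D_h\sim 0.4619\ldots h$ and all reconstructed materials have infinite compliance.

Several tools are borrowed. The sum of singular values in Section 4 is the integrand of multiple-load material design [4], the points of one cell playing the role of load cases. Lemma 2.1 adapts a device from the regularity theory of plasticity (cf. [2]). Theorem 4.2 is suggested by the quadratic splines on the four-direction mesh [12]. The use of lacunary series in Lemma 5.3 is classical (cf. [11]).

## 1. Mathematical formulation

Let $\mathbb S$ be the space of symmetric $2\times2$ matrices with the Euclidean product $\xi\cdot\zeta$, and let $\xi\otimes\xi$ be the operator $s\mapsto(\xi\cdot s)\xi$ on $\mathbb S$. The standard base of $\mathbb R^2$ is $a_1,a_2$. For $a,b\in\mathbb R^2$ put $a\odot b:=\frac12(ab^T+ba^T)$ and $a\wedge b:=a^\perp\cdot b$, where $\perp$ is the rotation by $\pi/2$. The strain of a displacement $v$ is $e_v$.

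Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. Up to a null set, its boundary consists of disjoint relatively open parts $\Gamma_0\ne\emptyset$, $\Gamma_f$ and $\Gamma_c$. Put
$$V:=\{v\in[H^1(\Omega)]^2: v=0\text{ on }\Gamma_0\},\qquad V_0:=\{v\in V: v=0\text{ on }\Gamma_c\}.$$

**Assumption.** The set $K\subset V$ of admissible displacements is nonempty, closed and convex, and $K+V_0=K$.

This covers the contact condition of [7], as well as the case $\Gamma_c=\emptyset$, $K=V$.

### 1.1. Optimal materials

Let $\bar t,\overline V>0$, $f\in[L^2(\Gamma_f)]^2$ and $\ell(v):=\int_{\Gamma_f}f\cdot v$. Define
$$U_{\rm ad}:=\Big\{\varrho\in L^\infty(\Omega): 0\le\varrho\le\bar t,\ \int_\Omega\varrho\le\overline V\Big\}.$$
The set $\hat U_{\rm ad}$ consists of the measurable fields $E$ of symmetric positive semi-definite operators on $\mathbb S$ with $\operatorname{tr}E\in U_{\rm ad}$. Put
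$$\hat\Pi(E,v):=\frac12\int_\Omega Ee_v\cdot e_v-\ell(v),\qquad \Pi(\varrho,v):=\frac12\int_\Omega\varrho|e_v|^2-\ell(v),$$
so that $\hat\Pi(E,v)\le\Pi(\operatorname{tr}E,v)$. The problem is to maximize $J(E):=\inf_K\hat\Pi(E,\cdot)$ over $\hat U_{\rm ad}$.

By [7, Sections 2 and 3], $\Pi$ has a saddle point $(\varrho,u)$ in $U_{\rm ad}\times K$, and its saddle value $J^*$ is the maximum of $J$. The maximum is attained at
$$E=\varrho\,\frac{e_u\otimes e_u}{|e_u|^2},\tag{1.1}$$
with $E=0$ where $e_u=0$. The *loss* of a material is
$$D(E):=J^*-J(E)\in[0,\infty].$$
Without contact, $2D(E)$ is the excess of the compliance over its minimum.

For a saddle point write $e:=e_u$, and call $\sigma:=\varrho e$ its stress. The saddle inequalities give
$$\int_\Omega\sigma\cdot e_{v-u}\ge\ell(v-u)\quad\text{for all }v\in K,\tag{1.2}$$
and a multiplier $\kappa\ge0$ such that
$$\varrho=\bar t\ \text{ a.e. in }\{|e|>\kappa\},\qquad\varrho=0\ \text{ a.e. in }\{|e|<\kappa\},\tag{1.3}$$
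$$\kappa\Big(\overline V-\int_\Omega\varrho\Big)=0.\tag{1.4}$$
They also show that $(\varrho',u)$ is again a saddle point whenever $\varrho'\in U_{\rm ad}$ and $\inf_K\Pi(\varrho',\cdot)\ge J^*$.

### 1.2. Discrete materials

**Assumption.** The parameter $h$ runs through a sequence tending to zero. For each $h$, $\overline\Omega$ is the union of a family $\mathcal R_h$ of squares of the grid $h\mathbb Z^2$.

Define
$$D_h:=\inf\{D(E): E\in\hat U_{\rm ad}\text{ is constant on each }Q\in\mathcal R_h\}.$$
For a field $\xi$, the symbol $\bar\xi$ denotes its cellwise mean, and $\|\xi\|_T^2:=|T|^{-1}\int_T|\xi|^2$ for a cell $T$.

A material $E\in\hat U_{\rm ad}$ is called *reconstructed on* $\mathcal R_h$ if on each square there is a bilinear vector field $v$ such that the range of $E(x)$ lies in $\mathbb Re_v(x)$ for a.a. $x$. This includes the result of inserting any discrete solution of [7, Section 5] into (1.1).

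## 2. Regularity of a solution

The lower bound involves derivatives of the optimal strain. This section shows that they exist wherever the stress is biaxial.

Let $U$ be a bounded open set. A pair $(\varrho,u)\in L^\infty(U)\times[H^1(U)]^2$ is *stationary* if $0\le\varrho\le\bar t$, $\operatorname{div}\sigma=0$ in $U$, and (1.3) holds for some $\kappa\ge0$. Saddle points are stationary in $\Omega$.

**Lemma 2.1.** *Let $\omega\Subset U$. For every stationary pair and all small $z\in\mathbb R^2$,*
$$\int_\omega\varrho(x)|e(x+z)-e(x)|^2\,dx\le C|z|^2\|e\|^2_{L^2(U)},$$
*where $C$ depends only on $\omega$, $U$ and $\bar t$.*

*Proof.* Let $G(\xi):=\frac12\bar t(|\xi|^2-\kappa^2)_+$. By (1.3), for a.a. $x$ and all $\xi\in\mathbb S$,
$$G(\xi)\ge\tfrac12\varrho(|\xi|^2-\kappa^2)=G(e)+\sigma\cdot(\xi-e)+\tfrac12\varrho|\xi-e|^2.$$
Take $\eta\in C_c^\infty(U)$ equal to one in $\omega$. Put $I(z):=\int\eta^2\varrho|e(\cdot+z)-e|^2$ and $\delta_zv:=v(\cdot+z)+v(\cdot-z)-2v$. Insert $\xi=e(x\pm z)$, multiply by $\eta^2$, add and integrate. Since $\operatorname{div}\sigma=0$,
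$$\tfrac12\big(I(z)+I(-z)\big)\le\int G(e)\,\delta_z(\eta^2)+\int\sigma\nabla(\eta^2)\cdot\delta_zu.$$
The first integral is at most $C|z|^2\|e\|^2$. The identity $(z\cdot\nabla)u=2ez-\nabla(z\cdot u)$ gives
$$\delta_zu=2\int_0^1\big(e(\cdot+tz)-e(\cdot-tz)\big)z\,dt-\nabla q,\qquad q:=\int_0^1\!\!\int_{-t}^tz\cdot e(\cdot+t'z)z\,dt'\,dt.$$
Here $\|q\|_{L^2(\operatorname{supp}\eta)}\le|z|^2\|e\|$. Testing equilibrium by $q\nabla(\eta^2)$ shows that $-\nabla q$ contributes $\int q\,\sigma\cdot\nabla^2(\eta^2)\le C|z|^2\|e\|^2$.

In the remaining term add and subtract $e(x)$, and use $|\sigma\nabla(\eta^2)|\le C|\eta|\varrho|e|$. For $I^*(r):=\sup_{|z|\le r}I(z)$ this yields
$$I^*(r)\le Cr^2\|e\|^2+Cr\|e\|\,I^*(r)^{1/2},$$
and the assertion follows. □

A set $A$ is called *regular* for a stationary pair if $A=\{p\ne0\}$ for some $p\in H^1_{\rm loc}(U)$ with $|p|\le C\min\{\varrho,|\sigma|\}$. The *biaxial set* is $A_b:=\{\det\sigma\ne0\}$.

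**Lemma 2.2.** (i) *The set $A_b$ is regular, with $p:=\varrho\det e/(1+|e|^2)$. Moreover, $\|\nabla p\|_{L^2(\omega)}\le C\|e\|_{L^2(U)}$, with $C$ as in Lemma 2.1.*

(ii) *Let $A=\{p\neq0\}$ be regular. Let $\psi$ be Lipschitz with $\psi(0)=0$, and let $F$ be bounded and Lipschitz on $U\times\mathbb S$. Then $\psi(p)F(\cdot,e)\in H^1_{\rm loc}(U)$.*

(iii) *The strain $e$ is approximately differentiable a.e. in every regular set $\{p\ne0\}$. Its approximate gradient is square integrable on $\omega\cap\{|p|\ge1/k,\ |e|\le k\}$ for all $k$ and $\omega\Subset U$.*

*Proof.* (i) The bound $|p|\le\min\{\varrho,|\sigma|\}$ is immediate. Let $e_\delta$ be a mollification of $e$. The gradient of the mollifier has mean zero, so Lemma 2.1 gives $\|\sqrt\varrho\,\nabla e_\delta\|_{L^2(\omega)}\le C\|e\|$.

Put $T(\xi):=\operatorname{cof}\xi/(1+|\xi|^2)$. Then $T(e)\sigma$ is $p$ times the identity, and $|T'(\xi)|\le C/(1+|\xi|^2)$. Testing equilibrium by $T(e_\delta)\varphi$, where $\varphi\in[C_c^\infty(\omega)]^2$, gives
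$$\Big|\int T(e_\delta)\sigma\cdot\nabla\varphi\Big|\le C\|e\|\,\Big\|\frac{|e||\varphi|}{1+|e_\delta|^2}\Big\|_{L^2}.$$
By dominated convergence, $|\int p\operatorname{div}\varphi|\le C\|e\|\|\varphi\|_{L^2}$.

(ii) The increment of the function between $x$ and $x+z$ is at most
$$C|p(x+z)-p(x)|+C\varrho(x)\big(|z|+|e(x+z)-e(x)|\big).$$
By Lemma 2.1 this is $O(|z|)$ in $L^2(\omega)$.

(iii) Choose a bounded Lipschitz $F$ with $F(\xi)=\xi$ for $|\xi|\le k$. On the given set, $e$ is the quotient of the Sobolev functions $pF(e)$ and $p$, and these are approximately differentiable a.e. [5, Section 6.1]. □

Derivatives of $e$ are understood in this sense from now on. Define
$$L(\varrho,u):=\int_{A_b}\varrho\sum_{i=1}^2|ea_i\wedge(\partial_ie)a_i|\in[0,\infty].$$

**Lemma 2.3.** *Let $(\varrho_n,u_n)$ and $(\varrho,u)$ be stationary in $U$. Suppose that the strains $e_n$ are bounded in $L^2(U)$, that $\varrho_n\rightharpoonup^*\varrho$, and that $\int_U\varrho_n|e_n-e|^2\to0$. Then $L(\varrho,u)\le\liminf L(\varrho_n,u_n)$.*

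*Proof.* Pass to a subsequence realizing the lower limit. Let $p_n$ be as in Lemma 2.2 (i), and put $q_n:=p_n/(1+|e_n|^2)$ and $H_n:=q_ne_n$. Define $p,q,H$ likewise.

By Lemma 2.2 and its proof, $p_n$ and $H_n$ are bounded in $L^\infty\cap H^1_{\rm loc}$. Both have the form $\varrho_nF(e_n)$ with $F$ bounded and Lipschitz, so their weak limits are $p$ and $H$. For a further subsequence, $p_n\to p$, $H_n\to H$ and $\varrho_n|e_n-e|^2\to0$ a.e. Consequently
$$j_n^i:=H_na_i\wedge(\partial_iH_n)a_i\ \rightharpoonup\ Ha_i\wedge(\partial_iH)a_i\quad\text{in }L^2_{\rm loc}.$$
Since $\varrho_n\ge|p_n|$, we have $e_n\to e$ a.e. in $A_b$. The formula for $p_n$ then gives $\varrho_n\to\varrho$ a.e. in $A_b$.

On $\{p_n\ne0\}$ the integrand of $L(\varrho_n,u_n)$ equals $\varrho_nq_n^{-2}(|j_n^1|+|j_n^2|)$. By Egorov's theorem, $A_b$ is exhausted up to a null set by compact sets on which $|q|$ is bounded away from zero and $q_n$, $\varrho_n$ converge uniformly. Weak lower semicontinuity of the weighted $L^1$ norm on these sets completes the proof. □

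## 3. Lower bound on square meshes

For $e\in\mathbb S\setminus\{0\}$ let $\mathcal N(e)$ be the set of pairs $(n_1,n_2)\in\mathbb S\times\mathbb S$ such that
$$n_i=b_i\odot a_i\ \text{ for some }b_i\in\mathbb R^2,\qquad n_i\cdot e=0,\qquad\max_{|s|=1}\sum_i(n_i\cdot s)^2\le|e|^2.$$
For $Z=(Z_1,Z_2)\in\mathbb S\times\mathbb S$, and for a regular set $A$ of a saddle point, put
$$\Phi(e;Z):=\max_{\mathcal N(e)}\,(n_1\cdot Z_1+n_2\cdot Z_2),\qquad\Lambda(A):=\frac1{\sqrt{12}}\int_A\varrho\,\Phi(e;\nabla e).$$
Let $P_e$ be the orthogonal projection of $\mathbb S$ onto the complement of $e$. Let $\|(Y_1,Y_2)\|_*$ be the nuclear norm, that is, the sum of the singular values, of the map $t\mapsto t_1Y_1+t_2Y_2$.

**Lemma 3.1.** *The following relations hold:*
$$\Phi(e;Z)\ge\sum_i|ea_i\wedge Z_ia_i|,\tag{3.1}$$
$$\Phi(e;Z)=|e|\min_{c\in\mathbb R^2}\big\|\big(P_e(Z_1+c_1a_2\odot a_2),\,P_e(Z_2+c_2a_1\odot a_1)\big)\big\|_*.\tag{3.2}$$

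*Proof.* The choice $b_i=\pm(ea_i)^\perp$ is admissible because $|b_1|^2+|b_2|^2=|e|^2$. It gives (3.1).

In the space $P_e\mathbb S\times P_e\mathbb S$, the set $\mathcal N(e)$ is the intersection of the operator norm ball of radius $|e|$ with the annihilator of $(P_e(a_2\odot a_2),0)$ and $(0,P_e(a_1\odot a_1))$. The nuclear norm is dual to the operator norm. Thus (3.2) is the duality formula for the distance to a subspace. □

Let $\beta$ be the 1-periodic function equal to $\sqrt{12}(t-\frac12)$ in $(0,1)$, and let $\chi$ be its periodic primitive with mean zero. Put $\beta_i(x):=\beta(x_i/h)$ and $\chi_i(x):=\chi(x_i/h)$. The functions $1,\beta_1,\beta_2$ are orthonormal with respect to $\|\cdot\|_Q$ on every square $Q$.

**Theorem 3.1.** *For arbitrary data there is a saddle point $(\varrho,u)$ such that*
$$\liminf_{h\to0}\frac{D_h}h\ge\Lambda(A)$$
*for each of its regular sets $A$. In particular, $\liminf D_h/h\ge L(\varrho,u)/\sqrt{12}$.*

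The proof adds to $u$ a displacement of size $h$ whose strain is of order one, but which a nearly optimal material hardly resists.

*Proof.* *Step 1.* We may assume that the lower limit is finite. Along a subsequence, choose admissible materials $E_h$, constant on squares, such that $D(E_h)/h$ tends to it and $\varrho_h:=\operatorname{tr}E_h\rightharpoonup^*\varrho$. For $v\in K$,
$$\Pi(\varrho,v)=\lim\Pi(\varrho_h,v)\ge\lim J(E_h)=J^*.$$
Hence $\varrho$ forms a saddle point with any optimal displacement $u$. Let $A=\{p\ne0\}$ be regular for this pair.

*Step 2.* Fix $\theta\in(0,1)$. Let $b_1,b_2\in[H^1(\Omega)]^2$ have compact support, and put $n_i:=b_i\odot a_i$ and $G:=\{(b_1,b_2)\ne0\}$. Suppose that
$$G\subset A,\qquad\operatorname*{ess\,inf}_G\varrho>0,\qquad(n_1,n_2)\in\theta\mathcal N(e)\ \text{ a.e. in }G.\tag{3.3}$$
Let $w_h:=h\sum_i\chi_ib_i$. Then $u+w_h\in K$. The strain $d$ of $w_h$ vanishes a.e. outside $G$, and
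$$d=\sum_i\beta_i\bar n_i+r,\qquad r:=\sum_i\big(\beta_i(n_i-\bar n_i)+h\chi_ie_{b_i}\big).$$
Poincaré's inequality gives $\|r\|_{L^2}\le Ch\sum_i\|\nabla b_i\|_{L^2}$. Since $\bar d=\bar r$, the linear maps $(b_1,b_2)\mapsto\bar d/h$ are uniformly bounded from $H^1$ to $L^2$. Taylor's formula for smooth fields and a density argument yield
$$\frac{\bar d}h\to\frac1{\sqrt{12}}(\partial_1n_1+\partial_2n_2)\quad\text{in }L^2(\Omega).\tag{3.4}$$
Moreover, by Jensen's inequality, (3.3) and Lemma 2.1,
$$\int_G|e-\bar e|^2\le h^{-2}\int_{|z|\le2h}\int_G|e(x+z)-e(x)|^2\,dx\,dz\le Ch^2.$$
Thus the numbers $q_Q:=\|r\|_Q+\|1_G(e-\bar e)\|_Q$ satisfy $\sum_Q|Q|q_Q^2\le Ch^2$.

*Step 3.* Fix a square $Q$ and a unit $s\in\mathbb S$. Put $\gamma:=\|P_se\|_Q$ and $q:=q_Q$. Since $n_i\cdot e=0$, condition (3.3) gives
$$\sum_i(n_i\cdot s)^2\le\theta^2\big(|e|^2-(e\cdot s)^2\big)=\theta^2|P_se|^2\quad\text{a.e.}$$
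By orthonormality of $\beta_1,\beta_2$ and Jensen's inequality, $\|d\cdot s\|_Q\le\theta\gamma+q$. Further,
$$\overline{(e\cdot s)(d\cdot s)}=\bar e\cdot\bar d-P_s\bar e\cdot\bar d+\overline{((e-\bar e)\cdot s)(d\cdot s)}\le\bar e\cdot\bar d+\gamma q+q(\theta\gamma+q).$$
As $\|e\cdot s\|_Q^2=\|e\|_Q^2-\gamma^2$, we obtain
$$\begin{aligned}\|(e+d)\cdot s\|_Q^2&\le\|e\|_Q^2+2\bar e\cdot\bar d-(1-\theta^2)\gamma^2+6\gamma q+3q^2\\&\le\|e\|_Q^2+2\bar e\cdot\bar d+C_\theta q^2.\end{aligned}$$
The right-hand side does not depend on $s$. On $Q$, the constant tensor $E_h$ is a nonnegative combination of operators $s\otimes s$, with coefficients adding up to $\varrho_h$. Therefore
$$J(E_h)\le\hat\Pi(E_h,u+w_h)\le\Pi(\varrho_h,u)+\int_\Omega\varrho_h\,\bar e\cdot\bar d+Ch^2.$$
Here $\Pi(\varrho_h,u)\le J^*$, and $\bar e\cdot\bar d/h$ converges strongly in $L^1$ by (3.4). Differentiation of $n_i\cdot e=0$ gives $e\cdot\partial_in_i=-n_i\cdot\partial_ie$ a.e. in $A$, while $\nabla n_i=0$ a.e. outside $A$. Hence
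$$\lim\frac{D(E_h)}h\ge\frac1{\sqrt{12}}\int_A\varrho\sum_in_i\cdot\partial_ie.\tag{3.5}$$

*Step 4.* It remains to choose the $b_i$. For $t\in\mathbb R^2$ and $e\ne0$ put
$$B_i(t,e):=\frac{t_i(ea_i)^\perp}{\max\{1,m(t,e)/|e|\}},\qquad m(t,e)^2:=\max_{|s|=1}\sum_it_i^2\big((ea_i)^\perp\cdot sa_i\big)^2.$$
These functions are locally Lipschitz. As $t$ varies, the pairs $(B_i\odot a_i)_{i=1,2}$ run through those elements of $\mathcal N(e)$ for which $n_i=0$ whenever $ea_i=0$. On $A\cap\{ea_i=0\}$ we have $(\partial_ie)a_i=0$ a.e. Thus
$$g(x,t):=\sum_iB_i(t,e)\cdot(\partial_ie)a_i\quad\text{satisfies}\quad\sup_tg=\sup_t|g|=\Phi(e;\nabla e)\ \text{ a.e. in }A.$$
Let $\psi_k$ be nonnegative Lipschitz functions with compact support in $(0,\infty)$ which increase to one, and let $\zeta_k:=\psi_k(|p|)\psi_k(|e|)$. For $\omega\Subset\Omega$ and $t\in[C_c^\infty(\omega)]^2$, the fields $b_i:=\theta\zeta_kB_i(t,e)$ belong to $H^1$ by Lemma 2.2 (ii), and they satisfy (3.3). The integral in (3.5) becomes $\theta\int_{A\cap\omega}\varrho\zeta_k\,g(x,t(x))\,dx$.

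By Lemma 2.2 (iii), $\zeta_k\Phi$ is integrable on $A\cap\omega$. Dominated convergence therefore extends the inequality to simple functions $t$. Maximizing pointwise over finitely many rational values of $t$, and then over all of them, replaces $g$ by $\Phi$. Finally let $k\to\infty$, $\omega\uparrow\Omega$ and $\theta\to1$. The last assertion of the theorem follows from Lemma 2.2 (i) and (3.1). □

## 4. Sharpness of the bound

For a cell $T$ and $\xi\in L^2(T;\mathbb S)$ put $M_T(\xi):=\overline{\xi\otimes\xi}$ and $N_T(\xi):=\operatorname{tr}\big(M_T(\xi)^{1/2}\big)$. The latter is the nuclear norm of the map $s\mapsto\xi\cdot s$ into $(L^2(T),\|\cdot\|_T)$. Hence $N_T$ is a norm, and $N_T(\xi)\le\sqrt3\|\xi\|_T$. If the values of $\xi$ lie on one line through the origin, then $N_T(\xi)=\|\xi\|_T$.

**Lemma 4.1.** *Let $(\varrho,u)$ be a saddle point, let $\Omega$ be divided into finitely many cells $T$, and let $\xi:=\sigma+\operatorname{cof}\nabla^2\phi$ with $\phi\in H_0^2(\Omega)$. Suppose that $\xi=0$ on the cells where $\bar\varrho=0$. Then some cellwise constant $E\in\hat U_{\rm ad}$ satisfies*
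$$2D(E)\le\sum_{T:\,\bar\varrho>0}|T|\frac{N_T(\xi)^2}{\bar\varrho}-\int_\Omega\varrho|e|^2.$$

*Proof.* Put $E:=\bar\varrho M_T(\xi)^{1/2}/N_T(\xi)$ on $T$, and $E:=0$ if $N_T(\xi)=0$. Then $E$ is admissible and $\xi$ lies a.e. in its range. If $E^+$ is the pseudoinverse, the mean of $E^+\xi\cdot\xi$ over $T$ is $N_T(\xi)^2/\bar\varrho$. Pointwise,
$$\tfrac12Ee_v\cdot e_v\ge\xi\cdot e_v-\tfrac12E^+\xi\cdot\xi.$$
Finally, $\operatorname{cof}\nabla^2\phi$ is orthogonal to all strains. So (1.2) gives $\int\xi\cdot e_v-\ell(v)\ge J^*+\frac12\int\varrho|e|^2$ for $v\in K$. □

Let $\Theta$ be a periodic primitive of $\chi/\sqrt{12}$. Note also that a bounded stress satisfies $|\sigma|\le C\varrho$, by (1.3).

### 4.1. Squares

**Theorem 4.1.** *Let $(\varrho,u)$ be a saddle point whose stress $\sigma$ is Lipschitz continuous on $\overline\Omega$, and let $A:=\{\sigma\ne0\}$. Then $\limsup D_h/h\le\Lambda(A)<\infty$. If, in addition, all saddle points have the same stress, then*
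$$D_h=\Lambda(A)\,h+o(h).$$

*Proof.* *Step 1.* The set $A$ is regular, with $p=|\sigma|$. In $A$ the strain $e=\max\{\kappa,|\sigma|/\bar t\}\,\sigma/|\sigma|$ and the function $\varrho$ are locally Lipschitz, and $\varrho\,\Phi(e;\nabla e)=\Phi(e;\nabla\sigma)$ is bounded. The proof of Theorem 3.1 allows any optimal $u$, and $\sigma$ and $u$ determine $\varrho$ in $A$. So the second assertion follows from the first.

*Step 2.* Let $c_1,c_2\in C_c^\infty(A\cap\Omega)$ and $\phi:=h^3\sum_ic_i\Theta(x_i/h)$. The field of Lemma 4.1 is
$$\xi=\sigma+\frac h{\sqrt{12}}\big(c_1\beta_1\,a_2\odot a_2+c_2\beta_2\,a_1\odot a_1\big)+O(h^2),$$
and $|\xi|\le C|\sigma|\le C\varrho$. Since $|\bar\sigma|^2\le\bar\varrho\,\overline{\varrho|e|^2}$, the lemma gives
$$\frac{D_h}h\le\int_\Omega R_h,\qquad R_h:=\frac{N_Q(\xi)^2-|\bar\sigma|^2}{2h\bar\varrho}\ \text{ on }Q,$$
with $R_h:=0$ where $\bar\varrho=0$.

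Let $m_Q:=\operatorname{ess\,sup}_Q|\xi-\bar\sigma|\le Ch$. We have
$$N_Q(\xi)\le|\bar\sigma|+\sqrt3\|\xi-\bar\sigma\|_Q,\qquad\|\xi-\bar\sigma\|_Q^2\le m_Q\min\{m_Q,C\bar\varrho\}.$$
Hence $R_h\le Cm_Q/h\le C$. At a.a. points outside $A$ we have $\nabla\sigma=0$. There $m_Q=o(h)$, and so $\limsup R_h\le0$.

*Step 3.* Let $\sigma$ be differentiable at $x\in A$. Put $Y_1:=\partial_1\sigma+c_1a_2\odot a_2$ and $Y_2:=\partial_2\sigma+c_2a_1\odot a_1$, evaluated at $x$. Uniformly on the square containing $x$,
$$\xi=\bar\sigma+\frac h{\sqrt{12}}(\beta_1Y_1+\beta_2Y_2)+o(h).$$
Split $\xi$ into its components parallel and orthogonal to $\bar\sigma$. The triangle inequality and orthonormality of $1,\beta_1,\beta_2$ give
$$N_Q(\xi)\le|\bar\sigma|+\frac h{\sqrt{12}}\|(P_eY_1,P_eY_2)\|_*+o(h).$$
By Fatou's lemma,
$$\limsup\frac{D_h}h\le\frac1{\sqrt{12}}\int_A|e|\,\|(P_eY_1,P_eY_2)\|_*.$$
As in Step 4 of Theorem 3.1, we may pass to simple functions $c_i$ and then minimize pointwise. Formula (3.2) completes the proof. □

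**Remark 4.1.** For a Lipschitz stress, equilibrium gives $(\partial_1\sigma)a_1=-(\partial_2\sigma)a_2=(\nabla\sigma_{12})^\perp$. The integrand of $L$ is then $\sum_i|ea_i\cdot\nabla\sigma_{12}|$. Thus $\Lambda(A)>0$ unless the shear stress is locally constant throughout the biaxial set.

### 4.2. Squares with both diagonals

Define $D_h^\times$ like $D_h$, but with every square cut into four triangles by its diagonals.

**Theorem 4.2.** *If the stress of some saddle point belongs to $C^3(\overline\Omega)$ and has no zero in $\overline\Omega$, then $D_h^\times\le Ch^2$.*

*Proof.* The hypothesis implies $\varrho\ge c>0$. Let $\nu_1,\dots,\nu_4$ be $a_1$, $a_2$, $a_1+a_2$, $a_1-a_2$. The mesh lines are given by $\nu_j\cdot x\in h\mathbb Z$.

The four linear fields $(\nu_j\cdot x)\,\nu_j^\perp\odot\nu_j^\perp$ are linearly independent. They therefore span the four-dimensional space of divergence-free linear maps $\mathbb R^2\to\mathbb S$. Hence there are $c_j\in C^2(\overline\Omega)$ such that
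$$\partial_i\sigma=-\sum_jc_j\,(\nu_j\cdot a_i)\,\nu_j^\perp\odot\nu_j^\perp,\qquad i=1,2.$$
Choose $\eta_h\in C_c^\infty(\Omega)$ equal to one at distance at least $h$ from the boundary, with $|\nabla^k\eta_h|\le Ch^{-k}$ for $k\le2$. Apply Lemma 4.1 with
$$\phi:=h^3\eta_h\sum_jc_j\,\Theta(\nu_j\cdot x/h).$$
Then $\xi-\sigma=O(h)$ everywhere. On a triangle where $\eta_h=1$ the linear terms of $\xi$ cancel, so $\xi-\bar\xi=O(h^2)$. The other triangles have total area $O(h)$, and there $\xi-\bar\xi=O(h)$. Consequently
$$\sum_T|T|\frac{N_T(\xi)^2}{\bar\varrho}\le\int\frac{|\bar\xi|^2}{\bar\varrho}+Ch^2\le\int\frac{|\xi|^2}\varrho+Ch^2\le\int\varrho|e|^2+Ch^2,$$
where the last step uses $\int e\cdot(\xi-\sigma)=0$. □

## 5. Generic loads

**Assumption.** The part $\Gamma_f$ is nonempty. All data except $f\in[L^2(\Gamma_f)]^2$ are fixed.

### 5.1. Elementwise constant materials

**Lemma 5.1.** *For $f$ in a bounded set, the optimal displacements are bounded in $V$ and the multipliers $\kappa$ are bounded. Let $(\varrho,u)$ and $(\varrho',u')$ be saddle points for $f$ and $f'$, and put*
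$$d:=e'-e,\qquad\mu:=\tfrac12(\varrho+\varrho'),\qquad\lambda:=\tfrac12(\varrho'-\varrho)(\kappa'^2-\kappa^2).$$
*Then $\int_\Omega\lambda\ge0$, and*
$$(\sigma'-\sigma)\cdot d\ge\mu|d|^2+\lambda\ \text{ a.e.},\qquad\int_\Omega(\sigma'-\sigma)\cdot d\le\int_{\Gamma_f}(f'-f)\cdot(u'-u).\tag{5.1}$$

*Proof.* For a positive constant $\varrho_0\in U_{\rm ad}$ and a fixed $v_0\in K$ we have $\Pi(\varrho_0,u)\le\Pi(\varrho,v_0)\le C$. Korn's inequality bounds $u$. By (1.3) and (1.4), $\kappa^2\overline V\le\int\varrho|e|^2$.

The inequality $\int\lambda\ge0$ follows from (1.4). The first part of (5.1) follows from (1.3) and the identity
$$(\sigma'-\sigma)\cdot d=\mu|d|^2+\tfrac12(\varrho'-\varrho)(|e'|^2-|e|^2).$$
The second part is the sum of the two inequalities (1.2). □

Let $X_M$ be the set of loads which have a saddle point with $L(\varrho,u)\le M$.

**Lemma 5.2.** *The set $X_M$ is closed.*

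*Proof.* Let $f_n\to f$, with saddle points $(\varrho_n,u_n)$ satisfying $L\le M$. We may assume $\varrho_n\rightharpoonup^*\varrho$. Let $(\varrho',u)$ be a saddle point for $f$, and let $\Pi_n$ be the functional with load $f_n$. For $v\in K$,
$$\Pi(\varrho,v)=\lim\Pi_n(\varrho_n,v)\ge\limsup\Pi_n(\varrho',u_n)\ge J^*.$$
So $(\varrho,u)$ is a saddle point for $f$. Lemma 5.1 gives $\int\varrho_n|e_n-e|^2\to0$, and Lemma 2.3 applies. □

Identify $\mathbb R^2$ with $\mathbb C$, and let $U_0:=(0,2\pi)\times(0,1)$.

**Lemma 5.3.** *For all $\delta,M>0$ there is a function $g$, holomorphic for $\operatorname{Im}z>-1$, such that $|g(z)|\le C|z+\mathrm i|^{-3}$ for $\operatorname{Im}z\ge0$, and*
$$\|g\|_{L^2(\mathbb R)}<\delta,\qquad\int_{U_0}|g||g'|>\bar tM.$$

*Proof.* Put
$$F:=N^{-1/2}\sum_{j=1}^N\exp(\mathrm i2^jz),\qquad W:=(z+\mathrm i)^{-3},\qquad g_\pm:=(F\pm1)W.$$
By periodicity and Parseval's identity, $\|g_\pm\|_{L^2(\mathbb R)}$ and $\int_{U_0}|F|$ are bounded independently of $N$. For $2^{-j-1}<y<2^{-j}$, $1\le j\le N$, the Fourier coefficient of index $2^j$ shows that
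$$\int_0^{2\pi}|F'(x+\mathrm iy)|\,dx\ge cN^{-1/2}2^j.$$
Hence $\int_{U_0}|F'|\ge c\sqrt N$. Since $g_+g_+'-g_-g_-'=2(FW^2)'$, one of the two integrals $\int_{U_0}|g_\pm||g_\pm'|$ is at least $c\sqrt N-C$. Multiply by a small constant depending only on $\delta$, and take $N$ large. □

**Theorem 5.1.** *For every $M>0$ there is an open dense set of loads in $[L^2(\Gamma_f)]^2$ for which $\liminf D_h/h>M$. Consequently, $D_h/h\to\infty$ for all loads in a dense $G_\delta$ set.*

*Proof.* By Theorem 3.1, Lemma 5.2 and Baire's theorem, it suffices to show that no $X_M$ has an interior point. Fix $M$, $\delta>0$, a load $f$ and a saddle point $(\varrho,u)$ for it. We add to $f$ a concentrated load of norm less than $\delta$.

*Step 1.* For $\mathcal H^1$-almost every $x_0\in\Gamma_f$, the integral of $|e|^2$ over $\omega_r:=\{x\in\Omega:|x-x_0|<r\}$ is $o(r)$ (see [5, Section 2.4.3]). Choose such a point that is not a corner. The functional $L$ is invariant under translations and quarter turns. So we may assume that $x_0=0$ and that some $\omega_{r_0}$ is an upper half-disc whose diameter lies in $\Gamma_f$.

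Let $g$ be given by Lemma 5.3, and put
$$\Psi(z):=-\int_0^\infty t\,g(z+\mathrm it)\,dt,\qquad\phi:=\operatorname{Re}\Psi,\qquad S:=\nabla^2\phi.$$
Then $\Psi''=g$, and $|\nabla^k\phi|\le C(1+|x|)^{-1-k}$ in the upper half-plane for $k\le2$. The field $S$ is a strain, it is divergence-free, and $\operatorname{cof}S=-S$. Its columns are $(\operatorname{Re}g,-\operatorname{Im}g)$ and $(-\operatorname{Im}g,-\operatorname{Re}g)$. The Cauchy–Riemann equations give
$$\det S=-|g|^2,\qquad|Sa_2|=|g|,\qquad\sum_i|Sa_i\wedge(\partial_iS)a_i|^2=|g|^2|g'|^2.\tag{5.2}$$

Let $\eta$ be a smooth cut-off supported in $\{|x|<r_0\}$ and equal to one near the origin. Put
$$\phi_\varepsilon:=\eta\,\varepsilon^{3/2}\phi(\cdot/\varepsilon),\qquad\tau_\varepsilon:=-\operatorname{cof}\nabla^2\phi_\varepsilon,\qquad v_\varepsilon:=\nabla\phi_\varepsilon\in V_0.$$
In $\omega_{r_0}$, both $\tau_\varepsilon$ and $e_{v_\varepsilon}$ equal $\varepsilon^{-1/2}S(\cdot/\varepsilon)+O(\varepsilon^{5/2})$.

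Let $f_\varepsilon:=f+\tau_\varepsilon n$, where $n$ is the outer normal. Then $\|f_\varepsilon-f\|<\delta$ for small $\varepsilon$, and
$$\int_{\Gamma_f}(f_\varepsilon-f)\cdot v=\int_\Omega\tau_\varepsilon\cdot e_v\quad\text{for }v\in V.$$
Choose $R(\varepsilon)\to\infty$ so slowly that $U:=\omega_{\varepsilon R(\varepsilon)}$ satisfies $\int_U(1+|e|^2)=o(\varepsilon)$. We have
$$\|\tau_\varepsilon\|_{L^1}=O(\varepsilon^{3/2}),\qquad\|\tau_\varepsilon\|_{L^2}^2=O(\varepsilon),\qquad\int_{\Omega\setminus U}|\tau_\varepsilon|^2=o(\varepsilon).\tag{5.3}$$

*Step 2.* Let $(\varrho_\varepsilon,u_\varepsilon)$ be any saddle point for $f_\varepsilon$, and use Lemma 5.1 with $f'=f_\varepsilon$. The multipliers are bounded, so (1.3) gives
$$|\sigma_\varepsilon-\sigma-\bar td|\le C,\qquad|d|\le C(1+\sqrt\mu\,|d|),\qquad|\lambda|\le C.\tag{5.4}$$
For the middle inequality, note that $\mu<\bar t/2$ implies $|e|\le\kappa$ and $|e_\varepsilon|\le\kappa_\varepsilon$.

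By (5.1), $\int\mu|d|^2\le\int\tau_\varepsilon\cdot d$. Together with (5.3) and (5.4), this yields successively
$$\int_\Omega\mu|d|^2=O(\varepsilon),\qquad\int_U|d|^2=O(\varepsilon),\qquad\int_{\Omega\setminus U}|\tau_\varepsilon||d|=o(\varepsilon).$$
Moreover,
$$\int_{\Omega\setminus U}(\sigma_\varepsilon-\sigma)\cdot d\ge\int_{\Omega\setminus U}\lambda\ge-\int_U\lambda=o(\varepsilon).$$
Hence (5.1) and (5.4) give
$$\bar t\int_U|d|^2\le\int_U\tau_\varepsilon\cdot d+o(\varepsilon).$$
Testing both equilibrium conditions by $v_\varepsilon$ gives $\int(\sigma_\varepsilon-\sigma)\cdot e_{v_\varepsilon}=\int\tau_\varepsilon\cdot e_{v_\varepsilon}$, whence
$$\bar t\int_U\tau_\varepsilon\cdot d=\int_U|\tau_\varepsilon|^2+o(\varepsilon).$$
The last two relations imply $\int_U|\bar td-\tau_\varepsilon|^2=o(\varepsilon)$. By the choice of $U$,
$$\int_U|\bar te_\varepsilon-\tau_\varepsilon|^2=o(\varepsilon).\tag{5.5}$$

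*Step 3.* The pairs $\big(\varrho_\varepsilon(\varepsilon\,\cdot),\,\varepsilon^{-1/2}u_\varepsilon(\varepsilon\,\cdot)\big)$ are stationary in $U_0$, with multipliers $\sqrt\varepsilon\,\kappa_\varepsilon\to0$. By (5.5), their strains converge to $S/\bar t$ in $L^2(U_0)$. Since $S\ne0$ a.e., their densities converge to $\bar t$ in measure, by (1.3).

The pair $(\bar t,\nabla\phi/\bar t)$ is stationary in $U_0$, and the rescaling preserves the integral defining $L$. Lemma 2.3 and (5.2) give
$$\liminf_{\varepsilon\to0}L(\varrho_\varepsilon,u_\varepsilon)\ge\frac1{\bar t}\int_{U_0}|g||g'|>M.$$
The saddle points were arbitrary, so $f_\varepsilon\notin X_M$ for small $\varepsilon$. □

### 5.2. Reconstructed materials

**Lemma 5.4.** *Let $E$ be reconstructed on $\mathcal R_h$, and let $D(E)<\infty$.*

(i) *There is $\tau\in L^2(\Omega;\mathbb S)$, with values a.e. in the range of $E$, such that $\int\tau\cdot e_w=\ell(w)$ for all $w\in V_0$.*

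(ii) *Let $I\subset\Gamma_f$ be an open segment on a side of $Q\in\mathcal R_h$, with normal $n$. Let $v$ be the bilinear field belonging to $Q$. Then $e_vn\wedge f=0$ a.e. in $I$. If $e_vn$ vanishes identically on $I$, then $f=0$ a.e. in $I$.*

*Proof.* (i) Fix $v_0\in K$. The quadratic functional $w\mapsto\hat\Pi(E,v_0+w)$ is bounded below on $V_0$. Hence
$$\Big|\ell(w)-\int Ee_{v_0}\cdot e_w\Big|\le C\|E^{1/2}e_w\|_{L^2}.$$
The Riesz theorem gives $\tau=Ee_{v_0}+E^{1/2}\zeta$ with $\zeta\in L^2$.

(ii) Choose coordinates in which $I\subset\{x_2=0\}$, and let $b:=(e_va_2)^\perp$. Then $b\cdot\tau a_2=0$ a.e. in $Q$. For $\varphi\in C_c^\infty(I)$ use the test function
$$w:=\varphi(x_1)(1-|x_2|/\delta)_+\,b\ \text{ in }Q,\qquad w:=0\ \text{ elsewhere}.$$
The term of order $1/\delta$ in $\tau\cdot e_w$ vanishes. Letting $\delta\to0$ gives $\int_I\varphi f\cdot b=0$.

If $e_va_2=0$ on $I$, differentiation along $I$ gives $\partial_1\partial_2v=0$. Then $e_v$ is constant, and $\tau a_2=0$ in $Q$. The same test now applies with any constant vector $b$, and it gives $f=0$. □

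**Theorem 5.2.** *For all loads in a dense $G_\delta$ subset of $[L^2(\Gamma_f)]^2$, every material reconstructed on any of the meshes $\mathcal R_h$ has $D(E)=\infty$.*

*Proof.* For each $h$ fix a segment $I_h$ as in Lemma 5.4. Let $Y_h$ be the set of loads such that $b\wedge f=0$ a.e. in $I_h$ for some nonzero affine $b\colon I_h\to\mathbb R^2$. By the lemma, a reconstructed material with finite loss exists on $\mathcal R_h$ only if $f\in Y_h$.

The set $Y_h$ is closed, because $b$ can be normalized in a finite-dimensional space. It contains no step function that takes two linearly independent values on subintervals of $I_h$, and such functions are dense. Baire's theorem completes the proof. □

## 6. Example

Let $\Omega=(0,1)^2$ be clamped along $x_1=0$, with no contact, and let $1/h$ run through the positive integers. The load is
$$f=\exp(x_2)\,(1,-1)\ \text{ on }x_1=1,\qquad f=(1,0)\ \text{ on }x_2=0,\qquad f=(-\exp(1),0)\ \text{ on }x_2=1.$$
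Put
$$\varrho:=\exp(x_2)\sqrt{x_1^2+2},\qquad u:=\Big(\sqrt{x_1^2+2}-\sqrt2,\ -2\operatorname{arsinh}\frac{x_1}{\sqrt2}\Big),$$
and take $\bar t:=5$ and $\overline V:=\int_\Omega\varrho$. Then $0<\varrho<\bar t$. Let $J_h$ be the value computed by the method of [7], that is, the saddle value of $\Pi$ over elementwise constant densities and continuous piecewise bilinear displacements.

**Proposition 6.1.** *For these data:*

(i) $|J_h-J^*|\le Ch^2$;

(ii) $\displaystyle\lim_{h\to0}\frac{D_h}h=\frac{\exp(1)-1}{\sqrt6}\operatorname{arsinh}\frac1{\sqrt2}=0.4619\ldots$;

(iii) $ch^2\le D_h^\times\le Ch^2$ *for some* $c>0$;

(iv) *for every $h$, every material reconstructed on $\mathcal R_h$ has $D(E)=\infty$.*

*Proof.* *Step 1.* Direct calculation gives
$$e=\frac1{\sqrt{x_1^2+2}}\begin{pmatrix}x_1&-1\\-1&0\end{pmatrix},\qquad\sigma=\exp(x_2)\begin{pmatrix}x_1&-1\\-1&0\end{pmatrix}.$$
Thus $|e|=1$, $\operatorname{div}\sigma=0$ and $\sigma n=f$. So $(\varrho,u)$ is a saddle point, and $J^*=\frac12\overline V-\ell(u)$.

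Let $\tau\in L^2(\Omega;\mathbb S)$ be in equilibrium with $f$, and let $\Sigma:=(0,1)\times(y_0,1)$ with $0\le y_0<1$. Then
$$\tau_{22}=0\ \text{ in }\Sigma\quad\Longrightarrow\quad\tau=\sigma\ \text{ in }\Sigma.\tag{6.1}$$
Indeed, for $\varphi\in C_c^\infty(\Sigma)$ put $w:=\int_0^{x_1}\varphi(t,x_2)\,dt$. Testing $\tau-\sigma$ by $(0,w)$ gives $\tau_{12}=\sigma_{12}$ in $\Sigma$. Testing by $(w,0)$ then gives $\tau_{11}=\sigma_{11}$.

The optimal displacement is unique because $\Pi(\varrho,\cdot)$ is strictly convex. Every optimal stress is therefore a scalar field times $e$, and by (6.1) it equals $\sigma$.

*Step 2.* The nodal interpolant $v_h$ of $u$ has strain $\bar e$, and $|\bar e|\le1$. Hence
$$J_h\le\tfrac12\overline V-\ell(v_h)=J^*+\int(\sigma-\bar\sigma)\cdot(e-\bar e)\le J^*+Ch^2.$$
On the other hand, for all $v\in V$,
$$\Pi(\bar\varrho,v)=J^*+\int(\bar\varrho-\varrho)\,e\cdot e_{v-u}+\frac12\int\bar\varrho\,|e_{v-u}|^2\ge J^*-Ch^2.$$
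This proves (i).

*Step 3.* We have $\partial_2e=0$, and $(\partial_1e/|\partial_1e|,0)\in\mathcal N(e)$. So $\Phi(e;\nabla e)=|\partial_1e|=\sqrt2/(x_1^2+2)$. Theorem 4.1 gives (ii).

*Step 4.* The upper bound in (iii) is Theorem 4.2. For a unit $s\in\mathbb S$, the sum $|P_se(x)|+|P_se(y)|$ is at least the sine of the angle between $e(x)$ and $e(y)$, hence at least $c|x_1-y_1|$. Therefore $\|e\cdot s\|_T^2\le1-ch^2$ on every triangle $T$. If $E$ is admissible and constant on triangles, then
$$2D(E)\ge2\big(J^*-\hat\Pi(E,u)\big)=\overline V-\int Ee\cdot e\ge c\overline Vh^2.$$

*Step 5.* Suppose that a reconstructed material has finite loss, and take $\tau$ from Lemma 5.4. Let $Q$ be a square of the top row, with bilinear field $v$. The load on its upper side is horizontal and nonzero, so Lemma 5.4 (ii) gives $(e_v)_{22}=0$ on that side. This component does not depend on $x_2$, so it vanishes throughout $Q$.

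Thus $\tau_{22}=0$ in the whole top row, and $\tau=\sigma$ there by (6.1). It follows that $e_v\ne0$ a.e. in $Q$ and that $(e_v)_{11}=-x_1(e_v)_{12}$. This is an identity between polynomials whose left-hand side does not depend on $x_1$. Both sides must therefore vanish. Then $e_v=0$ in $Q$, a contradiction. □
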